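# Greedy Outlier Removal Breaks Symmetry – The Exact Limits of GARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Algorithm for Robust Denoising (GARD) fits a linear model by least squares, deletes the observation with the largest residual, and repeats. We determine how many outliers of the form $\pm M$ it tolerates when the design is Gaussian, there is no inlier noise, and the number $n$ of observations far exceeds the number of unknowns. In this regime the first fit is already consistent. However, the deletions amplify its error along a random direction, and two sharp thresholds result. Exact identification of the outliers stops at $n\sqrt{\pi/\ln n}$ outliers. Exact recovery of the regression vector continues up to an explicit outlier fraction $f_c\approx0.691$. Above $f_c$, GARD discards almost all the data, and at any small fixed tolerance its error is a constant multiple of $M$. In contrast, $\ell_1$ regression succeeds at every fraction below one.

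## 1 Introduction

Robust regression methods are usually divided into two families. One replaces the square loss by a function that is less sensitive to gross errors. The other keeps least squares and removes suspicious observations. GARD, proposed by Papageorgiou, Bouboulis and Theodoridis [1], belongs to the second family. It adapts Orthogonal Matching Pursuit (OMP), removing one observation at a time and refitting after each removal.

Most experiments in [1] corrupt randomly chosen observations by $\pm M$. They record the outlier fraction at which GARD stops identifying the outliers, and the larger fraction at which it stops recovering the unknown vector. This suggests a question that appears not to have been studied: *where do these two transitions lie when data are plentiful?*

One might expect both to disappear. With few unknowns, the outliers nearly cancel in the first fit, and its residuals separate the corrupted observations from the clean ones perfectly. GARD loses this advantage. It first deletes the outliers that disagree most with the current estimation error, so those that remain pull the estimate further in the same direction. We analyse this feedback and locate both transitions exactly.

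Section 2 gives the model and reviews earlier work. Section 3 describes GARD as a deletion process. Section 4 states the results, Section 5 evaluates the critical constant, and Section 6 concludes. The two main proofs are in the appendices.

**Notations:** $\mathbf X_J$ consists of the *rows* of $\mathbf X$ indexed by $J$, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We put
$$g(z)=z\phi(z),\qquad D(\beta)=\int_{-\beta}^{\beta}z^2\phi(z)\,dz .$$
The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

## 2 Preliminaries and related work

We observe
$$\boldsymbol y=\mathbf X\boldsymbol\theta_0+\boldsymbol u_0 .$$
The rows $\boldsymbol x_i$ of $\mathbf X\in\mathbb R^{n\times m}$ are independent $\mathcal N(\mathbf 0,\mathbf I_m)$ vectors. The vector $\boldsymbol u_0$ is independent of $\mathbf X$ and has support $S$ of size $s$. Each of its non-zero entries is $\pm M$. This is the "outliers only" experiment of [1], with Gaussian rows in place of rows drawn from a hypercube.

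### 2.1 Guarantees for greedy methods

- **Principal angles [1, 2]:** Let $\delta_s$ be the cosine of the smallest angle between the span of $\mathbf X$ and an $s$-sparse vector. For our outliers, these works guarantee success when $\delta_s^2<1/(2\sqrt s)$. Every design has $\delta_s^2\ge s/n$, so the condition requires $s<(n/2)^{2/3}$.
- **OMP with extra iterations [3, 4, 5]:** GARD is OMP applied to the projector onto the orthogonal complement of that span. Restricted isometry analyses therefore give recovery from a small constant fraction of outliers. They need near-isometry on at least $2s$ coordinates, so they cannot reach $s=n/2$. The last step of our Appendix B counts residual energy in the spirit of [5].
- **OMP with Gaussian matrices [6, 7]:** These works give sufficient conditions for support recovery. We borrow their auxiliary run that may select only correct indices. As in [7], a plain union bound over the steps would lose the sharp constant.

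### 2.2 Other estimators

- **$\ell_p$ and Huber regression [8, 9, 10]:** For Gaussian designs with $m\ll n$, $\ell_1$ regression corrects a fraction $0.239$ of adversarial outliers [8]. For fixed support and signs, the threshold is $1$ for $\ell_1$ and $2/3$ for $\ell_p$ with $0<p<1$; see [9]. The Huber estimator is consistent at any fixed fraction below one of outliers independent of the design [10].
- **Trimming [11, 12]:** Least Trimmed Squares [11] supplies the comparison function of Proposition 2. Iterated deletion and refitting from a preliminary estimator is studied in [12], in relation to the Huber-skip estimator.

We know of no earlier exact threshold for GARD in this model.

## 3 GARD as a deletion process

In [1], each step appends a coordinate vector to the regressors. This is equivalent to deleting the corresponding observation.

**Algorithm (GARD).** Start from $K_0=\{1,\dots,n\}$. For $k=0,1,\dots$:

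1. Let $\boldsymbol\theta^{(k)}$ be the least-squares fit on $K_k$. Put $r_i^{(k)}=y_i-\boldsymbol x_i^T\boldsymbol\theta^{(k)}$ and $R_k=\sum_{i\in K_k}(r_i^{(k)})^2$.
2. If $R_k\le\epsilon_0^2$, return $\boldsymbol\theta^{(k)}$.
3. Otherwise obtain $K_{k+1}$ by deleting an index that attains $\lambda_k=\max_{i\in K_k}|r_i^{(k)}|$.

The tolerance $\epsilon_0$ is zero unless stated otherwise.

**Remark 1.** The estimation error does not depend on $\boldsymbol\theta_0$, and it scales with $(M,\epsilon_0)$. It is also unchanged when a pair $(\boldsymbol x_i,y_i)$ changes sign. In all proofs we therefore take $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol y=\boldsymbol u$, the indicator vector of $S$.

Let $U_k=K_k\cap S$ be the retained outliers and $C_k=K_k\setminus S$ the retained clean observations. Minimality and the normal equations give
$$R_{k+1}\le R_k-\lambda_k^2,\qquad R_k=\sum_{i\in U_k}r_i^{(k)}=|U_k|-\|\mathbf X_{K_k}\boldsymbol\theta^{(k)}\|^2. \tag{1}$$

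## 4 Theoretical results

### 4.1 General results

Assume $m=o(\min\{s,n-s\})$. For $J=S$ and $J=S^c$, the following limits hold in probability:

- **(A1)** $\sup_{\|\boldsymbol w\|=1,\,z}\big|\,|J|^{-1}\#\{i\in J:\boldsymbol x_i^T\boldsymbol w\le z\}-\Phi(z)\big|\to0$.
- **(A2)** $\big\|\,|J|^{-1}\mathbf X_J^T\mathbf X_J-\mathbf I_m\big\|\to0$.
- **(A3)** $\|\mathbf X^T\boldsymbol u\|\to\infty$.

The first two quantities are $O(\sqrt{m/|J|})$ in probability, by the Vapnik–Chervonenkis bound for half-spaces and the singular value bound for Gaussian matrices [13]. The square of the third has law $s\chi^2_m$. Passing to almost surely convergent subsequences, we may treat these limits as deterministic.

**Lemma 1.** *Take a fixed number of vectors $\boldsymbol w_j$, which may depend on the data, whose Gram matrix converges. Over $S$, and over $S^c$, the empirical law of $(\boldsymbol x_i^T\boldsymbol w_j)_j$ converges to the centred Gaussian law with that covariance, and the squares are uniformly integrable. Moreover:*

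*(a) $\max_{|J|\le\eta n}\|\mathbf X_J\|^2/n\to0$ as $n\to\infty$ and then $\eta\to0$.*

*(b) For each $\eta>0$ there is $\kappa>0$ such that, for large $n$, $\mathbf X_J^T\mathbf X_J\succeq\kappa n\mathbf I_m$ whenever $|J|\ge\eta n$.*

*Proof.* Convergence follows from (A1) and the Cramér–Wold theorem. Second moments converge by (A2). This gives uniform integrability, and hence (a). By (A1), for a small fixed $\kappa'>0$ and every unit $\boldsymbol w$, fewer than $\eta n/2$ rows have $|\boldsymbol x_i^T\boldsymbol w|\le\kappa'$. This gives (b). ∎

**Lemma 2.** *Suppose $U_k\ne\emptyset$ and $\|\mathbf X_{U_k}\boldsymbol w\|^2\le\zeta\|\mathbf X_{C_k}\boldsymbol w\|^2$ for all $\boldsymbol w$. Then some retained outlier has residual at least $1/(1+\zeta)$.*

*Proof.* We have $\sqrt{|U_k|}\le\|\boldsymbol r_{U_k}\|+\sqrt\zeta\,\|\boldsymbol r_{C_k}\|\le\sqrt{(1+\zeta)R_k}$. By (1), the mean residual on $U_k$ is $R_k/|U_k|$. ∎

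The next lemma quantifies the feedback. Put $E_k=s-k-R_k$. By (1),
$$E_k\le\|\mathbf X\|^2\|\boldsymbol\theta^{(k)}\|^2,\qquad E_{k+1}-E_k\ge\lambda_k^2-1. \tag{2}$$

**Lemma 3.** *Let $k/s\to\tau\in(0,1/2)$. For large $n$ the sequence $E_0,\dots,E_k$ is increasing, and*
$$\liminf\sqrt{nE_k}/s\ge\phi(\Phi^{-1}(\tau)).$$

*Proof.* Put $Y_j=\|\mathbf X\|\sqrt{E_j}$, so that $Y_0\ge\|\mathbf X^T\boldsymbol u\|\to\infty$. Fix $0<\eta<1/2-\tau$. For $j\le k$, the numbers $\alpha_j=-\Phi^{-1}(j/s+\eta)$ are positive and bounded.

By (A1), more than $j$ outliers satisfy $\boldsymbol x_i^T\boldsymbol\theta^{(j)}\le-\alpha_j\|\boldsymbol\theta^{(j)}\|$. One of them is retained at step $j$, so $\lambda_j\ge1+\alpha_j\|\boldsymbol\theta^{(j)}\|$. Now (2) gives $Y_{j+1}^2\ge Y_j^2+2\alpha_jY_j$, and hence $Y_{j+1}\ge Y_j+\alpha_j-o(1)$ uniformly in $j$. Sum over $j$, use $\|\mathbf X\|^2\sim n$, and let $\eta\to0$. ∎

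Thus the error starts at order $\sqrt{sm}/n$ and grows to order at least $s/n$.

### 4.2 Recovery of the support

**Theorem 1.** *Let $s\sqrt{\ln n}/n\to\nu\in(0,\infty)$ and $m=o(s)$. The probability that the first $s$ deletions of GARD are exactly the outliers tends to $1$ if $\nu<\sqrt\pi$, and to $0$ if $\nu>\sqrt\pi$.*

*For every $\nu$, the $s$ largest absolute residuals of the initial fit are w.h.p. exactly those of the outliers.*

The proof is given in Appendix A.

**Remark 2.** When $m=o(n/\ln n)$, the same proof gives the last assertion for every $s$. The loss of the support is therefore caused by refitting.

### 4.3 Recovery of the regression vector

**Definition 1.** For $|a|<d$ and $\beta>0$, let
$$H(a,d,\beta)=\frac1{D(\beta)}\int_a^d(a+\beta-z)g(z)\,dz,\qquad G(a,d)=H\Big(a,d,\frac{d-a}2\Big).$$
The critical ratio of clean observations to outliers, and the critical outlier fraction, are
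$$\rho_c=\inf_{0<\beta\le d-\sqrt3}\ \sup_{|a|<d}\ \max\{G(a,d),H(a,d,\beta)\},\qquad f_c=\frac1{1+\rho_c}. \tag{3}$$

Write $\boldsymbol\theta_*(\sigma)$ for the output of GARD with tolerance $\epsilon_0=\sigma M\sqrt n$. Our main result is the following.

**Theorem 2.** *Let $m=o(n)$ and $s/n\to f\in(0,1)$. Put $\rho=(1-f)/f$.*

*(a) Suppose $f<f_c$. Then w.h.p. $\boldsymbol\theta_*(0)=\boldsymbol\theta_0$. There is $\kappa=\kappa(f)>0$ such that w.h.p. this run deletes every outlier, discards at least $\kappa n$ clean observations and keeps at least $\kappa n$. Also, w.h.p.,*
$$\|\boldsymbol\theta_*(\sigma)-\boldsymbol\theta_0\|\le\sigma M/\kappa\quad\text{for all }\sigma\ge0 .$$

*(b) Suppose $f>f_c$. Then the fraction of observations kept by the run with $\sigma=0$ tends to zero in probability. There is $c_\infty=c_\infty(f)\in(1,\infty)$ such that, for every $\eta>0$ and every sufficiently small fixed $\sigma>0$, w.h.p.*
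$$\big|\,\|\boldsymbol\theta_*(\sigma)-\boldsymbol\theta_0\|-M/c_\infty\big|\le\eta M .$$
*If $\rho\le2e^{-3/2}$, then $c_\infty$ is the root in $(1,\sqrt3\,]$ of $(c^2-1)e^{-c^2/2}=\rho$.*

The proof is given in Appendix B.

**Remark 3.** By rotational invariance, the direction of the error is uniformly distributed. In case (b), GARD thus moves from a consistent estimate to a random point near a sphere around $\boldsymbol\theta_0$.

**Remark 4.** Since $f_c>1/2$, GARD corrects a majority of outliers. The usual bound $s<n/2$ does not apply, because it concerns outliers chosen with knowledge of $\mathbf X$.

**Remark 5.** Part (b) does not describe the last $o(n)$ deletions at tolerance exactly zero. It rules out recovery that is stable in $\sigma$, and recovery that keeps a positive fraction of the data.

## 5 Numerical evaluation

Integration by parts gives
$$H(a,d,\beta)=\frac{\beta\phi(a)+(d-a-\beta)\phi(d)-\Phi(d)+\Phi(a)}{2\Phi(\beta)-1-2\beta\phi(\beta)} .$$
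Appendix B shows that, as functions of $a$, both $G$ and $H$ have at most one critical point, which is the global maximum. It also proves $\rho_c\ge2e^{-3/2}=0.4462\ldots$

At $(d,\beta)=(2.5,0.42)$ the two maxima are about $0.4476$ and $0.4477$, attained near $a=1.12$ and $a=1.83$. Hence
$$0.6906<f_c<0.6915 .$$
The lower figure rests on this numerical evaluation, which the proofs do not use. As an example of case (b), with $80\%$ outliers the limiting error is about $0.81M$.

## 6 Conclusions

For Gaussian designs with few unknowns and outliers of equal magnitude, both transitions of GARD have been located exactly. The algorithm recovers the regression vector from about $69\%$ outliers, far beyond the earlier guarantees. Its own deletions bias the remaining outliers, however, and more data do not remove this effect. In this regime it therefore tolerates fewer outliers than $\ell_1$ regression. Inlier noise and other row distributions are not treated here.

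## A Proof of Theorem 1

Consider the auxiliary run that always deletes the *outlier* with the largest absolute residual $\lambda_k$. Relations (1) and (2) and Lemmas 2 and 3 hold for it, with the same proofs. GARD follows this run if $\|\mathbf X_{S^c}\boldsymbol\theta^{(k)}\|_\infty<\lambda_k$ for all $k<s$. It deletes a clean observation within $s$ steps if the reverse strict inequality holds for some $k<s$.

**Size of the iterates.** Put $\boldsymbol v_k=\sum_{i\in U_k}\boldsymbol x_i$. By Lemma 1,
$$\|\boldsymbol v_k\|\le\sup_{\|\boldsymbol w\|=1}\sum_{i\in S}(\boldsymbol x_i^T\boldsymbol w)_+=(\phi(0)+o(1))s .$$
By (A2), $\boldsymbol\theta^{(k)}=\boldsymbol v_k/n+o(s/n)$ uniformly in $k$. Also $\|\boldsymbol v_k-\boldsymbol v_l\|\le\sqrt{|k-l|}\,\|\mathbf X_S\|$. For fixed $\eta>0$, every iterate is therefore within $(\eta+o(1))s/n$ of one of $O(\eta^{-2})$ equally spaced iterates.

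**Clean residuals.** Multiplying $\mathbf X_{S^c}$ on the left by an orthogonal matrix changes neither its law nor the auxiliary run. So if $\boldsymbol w\neq\mathbf 0$ is determined by the run, $\mathbf X_{S^c}\boldsymbol w$ has a uniform direction.

A uniform unit vector in $\mathbb R^N$ has sup-norm $(1+o(1))\sqrt{2\ln N/N}$ w.h.p. Each coordinate exceeds $x$ in absolute value with probability at most $2e^{-Nx^2/2}$. Apply the first fact to the equally spaced iterates. Apply the second, with $x=3\sqrt{\ln n/N}$ and a union bound, to the $s$ differences from them. Letting $\eta\to0$ gives, w.h.p. and uniformly in $k$,
$$\|\mathbf X_{S^c}\boldsymbol\theta^{(k)}\|_\infty=\sqrt{2\ln n}\,\|\boldsymbol\theta^{(k)}\|+o(1)\le\nu/\sqrt\pi+o(1). \tag{4}$$

**The case $\nu<\sqrt\pi$.** Lemma 2 applies with $\zeta=o(1)$, so $\lambda_k\ge1-o(1)$ for all $k<s$. By (4), GARD follows the auxiliary run.

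**The case $\nu>\sqrt\pi$.** Choose $\tau<\tau'<1/2$ with $\sqrt2\,\nu\,\phi(\Phi^{-1}(\tau))>1$. By Lemma 3, (2) and (4), the largest clean residual exceeds a constant greater than $1$ for all $k\in[\tau s,\tau's]$.

In the auxiliary run, $E_k=\|\mathbf X_{K_k}\boldsymbol\theta^{(k)}\|^2=O(s^2/n)=o(s)$. By (2), some $k$ in that range has $\lambda_k\le1+o(1)$. So GARD deletes a clean observation.

**The initial fit.** The vector $\mathbf X\boldsymbol\theta^{(0)}$ is the projection of $\boldsymbol u$ on a uniformly random $m$-dimensional subspace. Its squared norm $E_0$ has mean $sm/n$. It equals $(E_0/s)\boldsymbol u$ plus a vector of norm at most $\sqrt{E_0}$ with uniform direction in $\boldsymbol u^\perp$. Its sup-norm is therefore $O(m/n+\sqrt{sm\ln n}/n)=o(1)$ in probability. ∎

## B Proof of Theorem 2

We first pass to a continuous limit. We then show that the limit is described by three moving boundaries, and follow their motion. The last outliers are handled at finite $n$.

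### B.1 Limit runs

Put $T=1+\rho$. Give each observation mass $1/s$, and let time $\tau\in[0,T)$ correspond to step $\lfloor\tau s\rfloor$. If the run stops, continue deleting in any order, with the fit unchanged.

**Proposition 1.** *Every subsequence has a further subsequence along which the labels $u_i$, the retained sets and the fitted values converge jointly in distribution. The limits $u$, $K_\tau$ and $\xi_\tau$ live on a measure space $(\Omega,\mu)$. With $r_\tau=u-\xi_\tau$, they satisfy:*

- **(L1)** *$\mu(u=1)=1$ and $\mu(u=0)=\rho$. On each of these parts, after normalization, $(\xi_\tau)$ is the same centred Gaussian process, continuous in $L^2$. Its standard deviation is $t(\tau)=\lim\|\boldsymbol\theta^{(\lfloor\tau s\rfloor)}\|$.*
- **(L2)** *The sets $K_\tau$ decrease, $\mu(K_\tau)=T-\tau$, and $\int_{K_\tau}r_\tau\xi_\tau=0$.*
- **(L3)** *$R(\tau):=\int_{K_\tau}r_\tau^2=\lim R_{\lfloor\tau s\rfloor}/s$. There is a measurable $\lambda$ with $|r_\tau|\le\lambda(\tau)$ a.e. on $K_\tau$ and $R(\tau')\le R(\tau)-\int_\tau^{\tau'}\lambda^2$ for $\tau<\tau'$.*
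- **(L4)** *$R(\tau)\le1-\tau-\phi(\Phi^{-1}(\tau))^2/T$ for $0<\tau<1/2$.*

*Proof.* While a fixed positive fraction of rows remains, the iterates are bounded, by (1) and Lemma 1(b). For $k<l$ and $J=K_k\setminus K_l$, the normal equations give
$$\mathbf X_{K_l}^T\mathbf X_{K_l}(\boldsymbol\theta^{(l)}-\boldsymbol\theta^{(k)})=-\mathbf X_J^T\boldsymbol r_J^{(k)} .$$
The right side has norm at most $\|\mathbf X_J\|\sqrt s$. By Lemma 1, the iterates are asymptotically equicontinuous in $\tau$.

Extract a limit of the joint distribution of the label, the rescaled deletion time and the fitted values at rational times. Extend it to all times by equicontinuity. The limiting deletion time is uniform, so integrals of quadratic functions over the retained sets converge, by Lemma 1. This gives (L1) and (L2).

For (L3), take $\lambda(\tau)=\liminf\lambda_{\lfloor\tau s\rfloor}$ and apply Fatou's lemma to (1). Property (L4) is Lemma 3. ∎

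### B.2 Alignment

Call a limit run *aligned* at $\tau$ if $t>0$ and, with $z=\xi_\tau/t$ and up to null sets,
$$K_\tau=\{u=1,\ a<z<d\}\cup\{u=0,\ |z|<\beta\}$$
for some finite $a<d$ and $\beta>0$. Put $c=1/t$. Then (L2) reads
$$\int_a^d(c-z)g(z)\,dz=\rho D(\beta). \tag{5}$$
This forces $|a|<d$ and $c>a$. The three boundaries have *gaps*
$$\ell_1=c-a,\qquad \ell_2=d-c,\qquad \ell_3=\beta,$$
and the largest retained residual is $t\max_i\ell_i$.

**Proposition 2.** *For all small $\tau>0$ the run is aligned with $\ell_1=\ell_2=\ell_3$. As $\tau\to0$, we have $a\to-\infty$ and $d,\beta\to\infty$.*

*Proof.* Asymptotic notation in this proof refers to $\tau\to0$. Put $\alpha=-\Phi^{-1}(\tau)$ and $\bar t=\phi(\alpha)/T\sim\alpha\tau/T$.

By (L2), $R=\int_Ku-\int_K\xi^2\ge1-\tau-Tt^2$. So (L4) gives $t\ge\bar t$. Also $t\int_Kz^2=\int_Kuz\le\phi(\alpha)$, and $\int_Kz^2\to T$. Hence $t\sim\bar t$.

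**The trimmed objective.** For $t'\in[\bar t/2,2\bar t]$, define $q(t')$ by $\mu(|u-t'z|>q(t'))=\tau$. Let $L(t',\tau)$ be the integral of $(u-t'z)^2$ over the complementary set. Writing $q(t')=1+t'\alpha'$, the defining equation is
$$\Phi(-\alpha')+\Phi(-\alpha'-2/t')+2\rho\,\Phi(-\alpha'-1/t')=\tau .$$
The last two terms on the left, and their derivatives, are smaller than any power of $\tau$. Up to such errors, also in the first two $t'$-derivatives,
$$q(t')=1+\alpha t',\qquad L(t',\tau)=1-\tau-2t'\phi(\alpha)+t'^2\Big(T-\int_{-\infty}^{-\alpha}z^2\phi\Big).$$
So $L(\cdot,\tau)$ has a unique minimizer $t^*\sim\bar t$. Put $q=q(t)$, $q^*=q(t^*)$ and $B=\{|r|\le q\}$. Since $\mu(B)=\mu(K)$, we have $\lambda\ge q$ and
$$\Gamma:=R-L(t^*,\tau)\ \ge\ W:=R-L(t,\tau)=\int_{K\triangle B}|r^2-q^2| .$$
Moreover, $\Gamma=O(\bar t^{\,2})=o(\tau^{3/2})$ and $\frac{d}{d\tau}L(t^*,\tau)=-q^{*2}$.

**A differential inequality.** We claim that
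$$q^{*2}-\lambda^2\le\frac{3\Gamma}{2\tau}. \tag{6}$$
We may assume $q\le\lambda<q^*$. Put $\Psi=q^2+r^2-2qur\ge0$. Then $2r\xi=q-(2-1/q)r^2-\Psi/q$. Using (L2),
$$-t\,\partial_{t'}L(t,\tau)=2\int_Br\xi-2\int_Kr\xi\le\Big(2-\frac1q\Big)W+\frac1q\int_{K\setminus B}\Psi .$$
The left side is $(2+o(1))\alpha\tau(t^*-t)=(1+o(1))\tau(q^{*2}-q^2)$.

On outliers with $q<r\le\lambda$, we have $\Psi=(r-q)^2=o(1)(r^2-q^2)$. The rest of $K\setminus B$ has $|z|\ge1/t$. Its measure is therefore $o(\tau)(\lambda-q)$, and $\Psi$ is bounded on it. Consequently
$$q^{*2}-q^2\le(1+o(1))W/\tau+o(1)(\lambda^2-q^2),$$
which proves (6).

By (L3), (6) and Gronwall's inequality, $\Gamma(\tau')\le\Gamma(\tau)(\tau'/\tau)^{3/2}$ for small $\tau<\tau'$. Letting $\tau\to0$ gives $\Gamma=0$, and hence $K=B$. ∎

**Proposition 3.** *Suppose the run is aligned at $\tau_0$ and satisfies one of the following:*

*(i) $c<d$;*

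*(ii) $\ell_1>\max\{\ell_2,\ell_3\}$ and $(c-d)\phi(d)<2\rho g(\beta)$.*

*Then it is aligned, with the same $z$, on some interval $[\tau_0,\tau_0+h]$. On this interval the boundaries are Lipschitz, and each moves only when its gap is the largest.*

*Proof.* The subscript $0$ marks values at $\tau_0$. For $\tau\in[\tau_0,\tau_0+h]$, write
$$z=\xi_\tau/t=z_0\cos\omega+z_\perp\sin\omega,$$
where $z_\perp$ is standard normal and independent of $z_0$. By (L1), $\omega\ge0$ and $|t-t_0|$ are uniformly small when $h$ is small.

**Step 1: a comparison state.** Partition $\Omega$ into three cells.

- In case (i), take $\Omega_1=\{u=1,z_0<c_0\}$, $\Omega_2=\{u=1,z_0\ge c_0\}$ and $\Omega_3=\{u=0\}$. Call all three *free*.
- In case (ii), take $\Omega_2=\{u=1,z_0>d_0\}$ and $\Omega_3=\{u=0,|z_0|>\beta_0\}$, both already deleted. The remainder $\Omega_1$ is the only free cell.

Put $Z_i=\Omega_i\setminus K_\tau$ and $p_i=\mu(Z_i)$. The $p_i$ are non-decreasing and sum to $\tau$, so they are Lipschitz. Define $a,d,\beta$ at time $\tau$ by requiring that
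$$B_1=\{u=1,z<a\},\qquad B_2=\{u=1,z>d\},\qquad B_3=\{u=0,|z|>\beta\}$$
have measures $p_1,p_2,p_3$. Define the gaps as before, with $c=1/t$. Let
$$Q(t,p)=\int_a^d(1-tz)^2\phi(z)\,dz+\rho t^2D(\beta),\qquad \Delta_i(\varphi)=\int_{B_i}\varphi-\int_{Z_i}\varphi .$$
Each $\Delta_i$ vanishes on constants. Using (L2),
$$R=Q(t,p)+\sum_i\Delta_i(r^2),\qquad \partial_tQ(t,p)=2\sum_i\Delta_i(zr). \tag{7}$$

On outliers put $\delta_1=z-a$ and $\delta_2=d-z$. On clean points put $\delta_3=\beta-|z|$. In each case $r^2=t^2(\ell_i-\delta_i)^2$. In case (ii), also put $\delta_1=1+|z|$ on clean points. We measure misalignment by
$$W=\sum_{i\text{ free}}\int_{Z_i\triangle B_i}(|\delta_i|+\delta_i^2),$$
with $\omega^2$ added in case (ii).

**Step 2: an exceptional set.** Fix $\kappa>0$, small in terms of the state at $\tau_0$, and then take $h$ small. Let $N=\{|z_\perp|\sin\omega>\kappa\}$. Outside $N$, the following hold for each free $i$:

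- Every point with $\delta_i<\kappa$ lies in $\Omega_i$.
- On $\Omega_i$ we have $\delta_i\le2\ell_i-\kappa$. For the clean points in case (ii), this is replaced by $|z|\le\ell_1-\kappa$.

Quadratic functions of $z$ have integral $O(e^{-\kappa^2/(3\omega^2)})$ over $N$. On the other hand, outliers with $a_0-\kappa/8<z_0<a_0$ and $z_\perp\sin\omega>\kappa/2$ lie in $Z_1$ and have $\delta_1>\kappa/8$. Hence $W\gtrsim e^{-\kappa^2/(7\omega^2)}$. So the contributions of $N$ are $o(W)$ as $h\to0$, and $W=0$ forces $\omega=0$.

**Step 3: three estimates.** Let $t^*$ minimize the quadratic $Q(\cdot,p)$. We claim that
$$R-Q(t,p)\gtrsim W,\qquad |t-t^*|=O(W),\qquad \lambda\ge t\ell_i-O(W)\quad(i\text{ free}). \tag{8}$$

For free $i$, we have $r^2-t^2\ell_i^2\gtrsim|\delta_i|+\delta_i^2$ on $B_i$. By Step 2, $t^2\ell_i^2-r^2\gtrsim|\delta_i|+\delta_i^2$ on $Z_i\setminus(B_i\cup N)$. In case (ii), the other two cells satisfy
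$$\Delta_2(z)=\phi(d)(1-\cos\omega),\qquad \Delta_2(z^2)=g(d)\sin^2\omega,\qquad \Delta_3(z^2)=2\rho g(\beta)\sin^2\omega .$$
Therefore
$$\Delta_2(r^2)+\Delta_3(r^2)=t^2\omega^2\big[2\rho g(\beta)-(c-d)\phi(d)\big]+O(\omega^4)\gtrsim\omega^2 .$$
With (7), this proves the first estimate.

For free $i$, the function $zr$ differs from a constant by $O(|\delta_i|+\delta_i^2)$ on $Z_i\cup B_i$. For the other cells, $\Delta_i(zr)=O(\omega^2)$. With (7), this proves the second estimate.

For the third, suppose $\eta=\min\{\ell_i-\lambda/t,\kappa\}$ is positive. Points with $\delta_i<\eta$ have $|r|>\lambda$, so outside $N$ they lie in $Z_i$. Their measure exceeds $p_i$ by at least a constant times $\eta$. Thus $\eta=O(\mu(N))$, which is smaller than $\kappa$ and is $O(W)$.

**Step 4: conclusion.** Put $\Gamma=R-Q(t^*,p)$. Then $\Gamma\gtrsim W$ and $\Gamma(\tau_0)=0$. The derivative of $\min_tQ(t,p)$ in $p_i$ is minus the squared residual at boundary $i$ under $t^*$, which is $-t^2\ell_i^2+O(W)$. By (L3) and (8),
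$$\Gamma(\tau)\le\int_{\tau_0}^\tau\sum_i\dot p_i\big(t^2\ell_i^2-\lambda^2+O(W)\big)\lesssim\int_{\tau_0}^\tau\Gamma .$$
Gronwall's inequality gives $\Gamma=W=\omega=0$. Now $\lambda\ge t\max_j\ell_j$, so the same display forces $\dot p_i=0$ almost everywhere that $\ell_i$ is not the largest gap. ∎

### B.3 A calculus lemma

For $|a|<d$, put $v=(a+d)/2$, $b=(d-a)/2$ and $I=\int_a^dg>0$. Define
$$P=D(\beta)\big(H(a,d,\beta)-\rho\big),\qquad F=D(b)\big(G(a,d)-\rho\big).$$
Letter subscripts on functions denote partial derivatives. In the coordinates $(a,d)$,
$$F_a=\tfrac12I-bg(a)+\tfrac12\rho D'(b),\qquad F_d=\tfrac12I-bg(d)-\tfrac12\rho D'(b). \tag{9}$$

Let $\mathcal L(y)=\coth y-1/y$. This function increases from $0$ to $1$, while $\mathcal L(y)/y=\sum_{k\ge1}2/(y^2+k^2\pi^2)$ decreases from $1/3$. Put
$$\gamma=e^{-v^2/2}\Big(\frac{v\sinh vb}{b}-\cosh vb\Big),\qquad \chi=1-\frac{v\mathcal L(vb)}{b},\qquad \psi=\chi\,e^{-v^2/2}\sinh vb .$$
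Then $\chi$ is strictly increasing in $b$ and strictly decreasing in $v$. At $b=0$ we have $\chi=1-v^2/3$ and $\gamma=(v^2-1)e^{-v^2/2}$.

In the coordinates $(v,b)$, the identity $\phi(v\mp b)=\phi(b)e^{-v^2/2\pm vb}$ gives
$$F_v=D'(b)\psi,\qquad F_b=D'(b)(\gamma-\rho),\qquad \gamma_b=-v\psi .$$
Hence $G$ is the average of $\gamma(v,\cdot)$ over $[0,b]$ with weight $D'$, and
$$F_a=\tfrac12D'(b)(\psi+\rho-\gamma),\qquad F_d=\tfrac12D'(b)(\psi-\rho+\gamma). \tag{10}$$

**Lemma 4.**

*(a) If $F=0$ and $F_a\ge0$, then $\chi>0$ and $F_d>0$.*

*(b) $G(\cdot,d)$ has at most one critical point in $(-d,d)$. Such a point is the strict global maximum and has $v>\sqrt3$.*

*(c) If $d>\sqrt3$, then $\sup_aG(a,d)>2e^{-3/2}$. In particular, $\rho_c\ge2e^{-3/2}$.*

*Proof.* (a) If $\chi\le0$, then $\gamma(v,\cdot)$ increases on $[0,b]$. So $\rho=G<\gamma$, and $F_a<0$ by (10). Hence $\chi>0$. For $b'<b$,
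$$\gamma(v,b')-\gamma(v,b)\le\chi(v,b)\,e^{-v^2/2}(\cosh vb-1)<\psi(v,b).$$
Averaging gives $\rho-\gamma<\psi$, that is, $F_d>0$.

(b) At a critical point, take $\rho$ to be the value of $G$, so that $F=F_a=0$. Part (a) holds for any real $\rho$, so $\gamma=\rho+\psi>\rho$.

If $v\le\sqrt3$, then $\gamma(v,\cdot)$ is decreasing and $\rho>\gamma$. Hence $v>\sqrt3$. The function $\gamma(v,\cdot)$ rises and then falls, so its average $\rho$ is at least the smaller endpoint value. Thus $\rho\ge\gamma(v,0)>0$.

It suffices to show $F_{aa}<0$, since every critical point is then a strict local maximum. Put $x=ab$, $y=vb$ and $w=(1-e^{-2y})/2$. Then $b^2=y-x$, and $F_a=0$ reads $\rho b^2\phi(b)=\phi(a)(x-w)$. In particular $x>0$. Differentiating (9) gives
$$-\frac{2b}{\phi(a)}F_{aa}=2b^2-2x^2+(2-b^2)(x-w)=2(y-w+yw)-(x+y)(x+w).$$
The last expression decreases in $x>0$. With $\mathcal L=\mathcal L(y)$, the inequality $\chi>0$ says that $x<y(1-\mathcal L)$. Since $y/w=1+y+y\mathcal L$, the value of the expression at $x=y(1-\mathcal L)$ is
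$$wy\big[6\mathcal L-\mathcal L^2-y(2-\mathcal L)(1-\mathcal L^2)\big].$$
Finally, $1-\mathcal L^2-2\mathcal L/y=\mathcal L'\le\mathcal L/y$, so $y(1-\mathcal L^2)\le3\mathcal L$. The bracket is therefore at least $2\mathcal L^2>0$.

(c) For fixed $b$, the function $G$ is maximized at the unique root $\hat v(b)$ of $\chi=0$. This root is smooth in $b$ and tends to $\sqrt3$ as $b\to0$. At the root, $\gamma>G$ as in (a), so $G_b>0$. The maximum therefore increases strictly from $\gamma(\sqrt3,0)=2e^{-3/2}$. Now choose $b$ with $\hat v(b)+b=d$. ∎

### B.4 Motion of the boundaries

**Proposition 4.**

*(a) If $\rho<\rho_c$, every limit run is aligned on $(0,T)$ with $a<c<d$ and $d-a\le2\beta$. As $\tau\to T$, we have $\beta\to0$, and $a,d$ tend to a number $c_\infty>1$ that depends only on $\rho$. For $\rho\le2e^{-3/2}$, it is the root stated in Theorem 2.*

*(b) If $\rho>\rho_c$, every limit run reaches an aligned state with*
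$$a>0,\qquad d\ge\sqrt3+\beta,\qquad \rho D(\beta)\ge\tfrac12\beta^2g(d),\qquad (c-d)\phi(d)=2\rho g(\beta). \tag{11}$$
*Here $\beta$ lies between two positive constants that depend only on $\rho$.*

*Proof.* By Propositions 2 and 3 and continuity, the run stays aligned, with fixed $z$, up to and including the first time at which (i) and (ii) both fail, unless the state degenerates earlier. The boundary $a$ is non-decreasing, and $d,\beta$ are non-increasing.

We always have $\beta\ge b$. This holds initially, and if $\beta<b=(\ell_1+\ell_2)/2$, then $\beta$ is at rest while $b$ cannot increase. In every state considered below, $c<d$ or $a>0$, so $t$ cannot vanish while $b$ stays positive. The only possible degeneration is therefore $b\to0$.

From (5),
$$P=I(\beta-\ell_1),\qquad I(c-v)=\rho\big(D(\beta)-D(b)\big)-F. \tag{12}$$
Thus $a$ moves only if $P\le0$, and $\beta$ moves only if $P\ge0$. The boundary $d$ moves only if $v-c\ge\beta-b$, which gives $F\ge I(\beta-b)\ge0$.

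**First phase: equal gaps.** Initially $F=0$ and $\beta=b$. Also $F_a>0$ by (9), because $a<0$. Near any state with these three properties, Lemma 4(a) and (9) give
$$F_d>0,\qquad I-\rho D'(b)=2F_d+2bg(d)>0 .$$
If $a$ moves there, then $c-v\ge\beta-b$, and (12) gives $-F\gtrsim\beta-b\ge0$.

So neither $a$ nor $d$ can increase $|F|$, and $F$ stays zero. These boundaries then move only when $\beta=b$, so that equality also persists. The state follows the curve $F=0$, $\beta=b$ as long as $F_a>0$, and (i) holds along it.

This curve is the same for all limit runs. Indeed, $\chi>0$ for $v<b$, so $b$ determines $v$ initially. The curve continues uniquely because $F_v=F_a+F_d>0$.

The phase can end in two ways.

- If $b\to0$, then $v$ tends to a root of $(v^2-1)e^{-v^2/2}=\rho$. This root is at most $\sqrt3$, because $\chi>0$ along the curve. This case requires $\rho\le2e^{-3/2}$.
- Otherwise $F_a=0$ at some point $(a_1,d_1)$. By Lemma 4, at that point
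$$d_1>\sqrt3+\beta,\qquad \rho=\max_aG(a,d_1)>2e^{-3/2}. \tag{13}$$

This proves (a) when $\rho\le2e^{-3/2}$. Assume from now on that $\rho>2e^{-3/2}$.

**Second phase: $d$ is frozen.** We have $F(a,d_1)<0$ for $a_1<a<d_1$, and $F_d(a_1,d_1)>0$. So $F<0$ just below $d=d_1$ near every later state. Hence $d$ stays equal to $d_1$.

Now $P_a=I-\beta g(a)$. The ratio $g(a)/I$ is non-positive for $a\le0$. By log-concavity of $g$, it increases strictly to infinity on $[0,d)$. So $P$ first rises and then falls as a function of $a$. Whenever $d\ge\sqrt3+\beta$,
$$P_a\ge0\ \Longrightarrow\ a+\beta<d. \tag{14}$$
This is clear for $a<1$. For $a\ge1$ it follows from $\beta\le I/g(a)<d-a$.

At the start of the phase, $P=0$ and $P_a=F_a+F_d+bg(d)>0$. While $P_a>0$ we keep $P\ge0$, since at $P<0$ only $a$ moves, and that increases $P$. By (12) and (14), $c\le a+\beta<d$, so (i) holds.

Suppose $P_a$ reaches zero with $a<d$. Then $P=0$ at that moment. Otherwise $a$ would have been at rest just before, and $P_a$ could not have decreased. Thus $\rho=\max_aH(a,d,\beta)$. Together with (13), this gives $\rho\ge\rho_c$.

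If $\rho<\rho_c$, it follows that $P_a>0$ until $a\to d$. Then $\beta<I/g(a)\to0$, so $\tau\to T$. This proves (a), with $c_\infty=d_1$.

**The case $\rho>\rho_c$.** Choose $0<\beta'\le d'-\sqrt3$ for which the supremum in (3) is below $\rho$. Since $F(\cdot,d')<0$, the boundary $d$ never crosses $d'$.

By (14), $\max_aP(a,d,\beta')$ decreases in $d\ge d'$, because its derivative is $(a+\beta'-d)g(d)$ at the maximizer. This maximum is therefore negative, and $\beta$ never crosses $\beta'$.

Consequently $P_a$ does reach zero, at a state with $P=0$, $a>0$ and $\beta=\beta_2$, say. From then on $\beta\in[\beta',\beta_2]$. The value $\beta_2$ is at most the value of $\beta$ at the end of the first phase. Consider
$$Y(\beta)=P(d-\beta,d,\beta)=\int_{d-\beta}^d(d-z)g(z)\,dz-\rho D(\beta).$$
It is negative at $\beta'$, and by (14) also at $\beta_2$.

The derivative $Y'$ has the sign of $\ln\frac{g(d-\beta)}{2\rho g(\beta)}$. This logarithm starts at $+\infty$ and has derivative $d-d/(\beta(d-\beta))$. On $(0,d-\sqrt3\,]$ that derivative changes sign at most once, from negative to positive. So $Y$ starts at zero, rises, falls, and possibly rises again. Hence $Y<0$ throughout $[\beta',\beta_2]$. Since $g$ decreases on $[d-\beta,d]$, this gives the third inequality in (11).

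Whenever $c\ge d$, we must have $P<0$. Otherwise (12) gives $a\ge d-\beta$, and then (14) gives $P\le Y(\beta)<0$, a contradiction. So whenever (i) fails, $\ell_1$ is strictly the largest gap.

The run therefore stays aligned until $(c-d)\phi(d)=2\rho g(\beta)$. This equality is reached, since $a\to d$ with $\beta\ge\beta'$ would force $c\to\infty$ in (5). ∎

### B.5 Proof of the main theorem

It is enough to argue along the subsequences of Proposition 1.

**Part (b).** By Proposition 4(a), $R$ is positive on $(0,T)$ and decreases strictly and continuously to zero. So the run with $\sigma=0$ makes $n-o(n)$ deletions.

For small $\sigma>0$, the rescaled stopping time converges to the solution of $R(\tau)=\sigma^2T$. The error converges to the value of $1/c$ at that time. The first phase is common to all limit runs, and
$$R\ge\rho D(\beta)/d^2,\qquad |c-c_\infty|\le d-a\le2\beta .$$
Hence $c\to c_\infty$ as $\sigma\to0$, uniformly over limit runs.

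**Part (a).** Let $k$ be the step corresponding to the state (11). Put
$$\pi_\beta=2\Phi(\beta)-1,\qquad m_2=\frac{D(\beta)}{\pi_\beta}\le\min\Big\{1,\frac{\beta^2}3\Big\},\qquad \zeta=\frac{\int_a^dz^2\phi}{\rho D(\beta)} .$$

*Few outliers remain.* By (5), $\rho D(\beta)\ge(c-d)I$. With (11), this gives
$$\zeta\le\frac d{c-d}=\frac{g(d)}{2\rho g(\beta)},\qquad \phi(a)=\phi(d)+I\le\frac{\phi(d)\,\pi_\beta}{2g(\beta)}\le\phi(d)e^{\beta^2/2}.$$
So $a^2\ge d^2-\beta^2\ge3$, and
$$\lim\frac{|U_k|}{|C_k|}=\frac{\Phi(d)-\Phi(a)}{\rho\pi_\beta}\le\frac{\zeta m_2}3\le\frac{\zeta\beta^2}9. \tag{15}$$
We next check that
$$(1+2\zeta)^2\zeta\beta^2<\tfrac34. \tag{16}$$

- Let $\beta\le0.4$. By (11), $g(d)\le2\rho D(\beta)/\beta^2\le\frac43\rho\beta\phi(0)$. So $\zeta\le\frac23e^{\beta^2/2}<0.73$, and the left side of (16) is below $0.71$.
- Let $\beta\ge0.4$. From $d\ge\sqrt3+\beta$ and $\rho\ge2e^{-3/2}$,
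$$\zeta\beta\le\tfrac14(\sqrt3+\beta)e^{-\sqrt3\beta}\le\tfrac{\sqrt3}4e^{-2\beta/\sqrt3}.$$
So $\zeta\beta<0.28$, $\zeta<0.7$ and $\zeta\beta^2\le3/(8e)<0.14$. The left side of (16) equals $\zeta\beta^2+4(1+\zeta)(\zeta\beta)^2$, which is below $0.68$.

*The clean rows dominate in every direction.* Let $\boldsymbol e=\boldsymbol\theta^{(k)}/\|\boldsymbol\theta^{(k)}\|$. Up to $o(n)$ indices, $U_k$ and $C_k$ are given by $a<\boldsymbol x_i^T\boldsymbol e<d$ and $|\boldsymbol x_i^T\boldsymbol e|<\beta$.

Split an arbitrary unit vector $\boldsymbol w$ into components along and orthogonal to $\boldsymbol e$. By Lemma 1, on either set $\boldsymbol x_i^T\boldsymbol w$ is asymptotically a linear combination of a truncated normal and an independent standard normal. The ratio of the two sums of squares tends to $\zeta$ along $\boldsymbol e$, and to at most $\zeta/3$ in orthogonal directions, by (15). Thus, uniformly in $\boldsymbol w$,
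$$\|\mathbf X_{U_k}\boldsymbol w\|^2\le(\zeta+o(1))\|\mathbf X_{C_k}\boldsymbol w\|^2 .$$

A standard normal truncated to $[-\beta,\beta]$ has fourth moment $3m_2-\beta^2(1-m_2)\le3m_2^2$. So the limiting laws on $C_k$ have kurtosis at most $3$. By the Cauchy–Schwarz inequality and uniform integrability, any twelfth of $C_k$ carries at most a fraction $1/2+o(1)$ of $\|\mathbf X_{C_k}\boldsymbol w\|^2$.

*The remaining outliers are deleted.* During the next $\lfloor|C_k|/12\rfloor$ steps, Lemma 2 therefore applies with constant $2\zeta+o(1)$, as long as an outlier remains. Each such step lowers the residual sum of squares by at least $(1+2\zeta)^{-2}-o(1)$. That sum starts at $R_k\le|U_k|$. By (15) and (16),
$$\lim\,(1+2\zeta)^2|U_k|/|C_k|<1/12 .$$
So all outliers are deleted within these steps. The fit is then exact and GARD stops, having kept at least $11/12$ of $C_k$.

The bounds on $\beta$ in Proposition 4(b) show that positive fractions of the clean observations are kept and discarded.

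Finally, a run with $\sigma>0$ is an initial segment of this run. When it stops, its retained clean rows $C$ satisfy $\|\mathbf X_C\boldsymbol\theta_*(\sigma)\|\le\sigma\sqrt n$. Lemma 1(b) gives the stated error bound. ∎

## References

[1] G. Papageorgiou, P. Bouboulis and S. Theodoridis, "Robust linear regression analysis – a greedy approach," arXiv:1409.4279.

[2] S. Kallummil and S. Kalyani, "Noise statistics oblivious GARD for robust regression with sparse outliers," arXiv:1809.07222.

[3] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," arXiv:1005.2249.

[4] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?" arXiv:1211.4293.

[5] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," arXiv:1303.3595.

[6] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

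[7] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: a Brownian motion analysis," arXiv:1105.5853.

[8] C. Dwork, F. McSherry and K. Talwar, "The price of privacy and the limits of LP decoding," *Proc. STOC*, 2007.

[9] M. Wang, W. Xu and A. Tang, "The limits of error correction with $\ell_p$ decoding," arXiv:1006.0277.

[10] T. d'Orsi, G. Novikov and D. Steurer, "Consistent regression when oblivious outliers overwhelm," arXiv:2009.14774.

[11] P. J. Rousseeuw, "Least median of squares regression," *J. Amer. Statist. Assoc.*, vol. 79, 1984.

[12] S. Johansen and B. Nielsen, "Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator," *Econometrics*, vol. 1, 2013.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Chapters 4 and 8.
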